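\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\oob}{\mathrm{oob}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}

\title{What the Residual Bootstrap Corrects in a Random Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the limiting risk of the residual bootstrap bias correction of Hooker and Mentch, and of its iterates, for random forests with greedy CART splits. The features are independent and their number is proportional to $\log n$. For fully grown trees, uniform binary features, a dense linear signal, symmetric noise and fixed \texttt{mtry}, we obtain the risk in closed form. With bootstrap resampling, in-bag fitted values scale the correction by $1/e$, and no fixed number of iterations removes $61\%$ of the risk. With out-of-bag fitted values, iteration drives the limiting risk to zero. For continuous features, generic generalized additive signals and leaves of at least $(\log n)^8$ points, we obtain the exact risk for every fixed \texttt{mtry}, and show that the correction has no asymptotic effect when \texttt{mtry} tends to infinity. In this second setting no average of trees is consistent, whatever its splitting rule, yet the iterated correction with $\texttt{mtry}=1$ has arbitrarily small limiting risk.
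\end{abstract}

\section{Introduction}

This paper studies when, and by how much, a residual bootstrap reduces the bias of a random forest \cite{Breiman}. Confidence intervals for forests \cite{MH,WA} concern the regression function only if the bias is small. Hooker and Mentch \cite{HM} proposed to estimate the bias by growing a second forest on fitted values plus resampled residuals, and reported large gains in accuracy. Their theorem bounds the Monte Carlo error of the procedure. They left its statistical effect open, and suggested that it succeeds because in moderate dimensions most points are near the edge of the feature space.

For a fixed linear smoother the correction is Tukey's twicing \cite{Tukey}, and iterating it is $L_2$ boosting \cite{BY}. A forest is not a fixed smoother. Its second set of trees is grown greedily on responses produced by the first, so one needs to know the first forest exactly, and also how CART reacts to it. We carry out both steps when the dimension $d$ is proportional to $\log n$, which is our reading of moderate dimension. Our results are as follows.
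\begin{enumerate}
\item For fully grown trees with uniform binary features, a dense linear signal, symmetric noise and fixed \texttt{mtry}, Theorem \ref{thm:full} gives the risk after any number of corrections in closed form. The procedure as published helps, but stalls at a positive risk. A change in the fitted values removes this limit.
\item For independent continuous features, generic generalized additive signals and leaves of at least $(\log n)^8$ points, Theorem \ref{thm:cont} gives the risk after any number of corrections, for fixed \texttt{mtry}. The key fact is that CART, applied to the limit of the forest, reproduces the original cut points.
\item In the second setting the correction vanishes when \texttt{mtry} tends to infinity (Theorem \ref{thm:large}). Closeness to the edge therefore cannot by itself explain its success.
\item In the same setting every average of trees is inconsistent (Proposition \ref{prop:barrier}), while iterated corrections with $\texttt{mtry}=1$ make the limiting risk arbitrarily small (Corollary \ref{cor:improve}).
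\end{enumerate}

Fitting further ensembles to out-of-bag residuals goes back to Breiman \cite{Iterated}, and \cite{GH} studies the variance and asymptotic normality of one such step. Higher-order debiasing is available for Mondrian forests \cite{CKU}, whose partitions ignore the data. For CART forests and additive signals, \cite{SBV} proves consistency and \cite{KT} gives a bound that is of order $d/\log n$ for the dense signals considered here. Lower bounds for single trees appear in \cite{TAY}. That feature subsampling shrinks coefficients was shown for linear models in \cite{MZ}. The closest calculation to ours is \cite{CKTY}, which finds rank-dependent weights for randomized forward selection. Our function $\pi$ is the selection probability of the same process in a different scaling. Split counts of population CART in linear models are studied in \cite{MFLL,SPS}. None of these papers gives the risk of a bootstrap-corrected forest. Our proofs borrow the entropy bound on selection bias \cite{RZ}, uniform concentration over trees \cite{WW}, and the interaction graphs of mean-field theory \cite{GM}.

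\section{Random Forests and Their Bootstrap Corrections}

Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ with $d$ features and regression function $F$. The \emph{risk} of an estimate $\hat F$ is $\|\hat F-F\|^2$, the norm being that of $L^2$ under the feature distribution. All limits are taken as $n,d\to\infty$.

Each tree is grown on a resample of size $m$. This is either a bootstrap sample, in which case we put $\lambda=e^{-1}$, or a sample without replacement with $m/n\to1-\lambda\in(0,1)$. Thus $\lambda$ is the limiting probability that an observation is out of bag. At each node, $M=\texttt{mtry}$ candidates are drawn at random from the features that are not constant on the resampled points of the node; if there are fewer, all are used. CART chooses the split that most reduces the sum of squares, subject to leaving at least $k$ resampled points in each child. Ties are broken at random, nodes are split whenever possible, and leaves predict their mean response. For $k=1$ the trees are \emph{fully grown}. Every forest averages $B$ trees, where $B/\log n\to\infty$.

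Let $\hat F_1$ be the forest grown on the data. For a forest $\hat F$, write $\hat F^{\oob}(X_i)$ for the average over the trees that omit observation $i$, or zero if there are none. The residuals are $\hat e_i=Y_i-\hat F_1^{\oob}(X_i)$. Given $\hat F_r$, each tree of $\hat F_{r+1}$ is built as follows.
\begin{enumerate}
\item Draw $e_1^*,\dots,e_n^*$ with replacement from the residuals, and set $Z_i=\hat F_r(X_i)+e_i^*$.
\item Grow one tree on a resample of the pairs $(X_i,Z_i)$.
\end{enumerate}
The estimate of \cite{HM} is $2\hat F_1-\hat F_2$. Following the usual iteration of bootstrap corrections \cite{HallMartin}, we define
\[
\hat F^{[q]}=\sum_{r=1}^{q+1}(-1)^{r-1}\binom{q+1}{r}\hat F_r .
\]
This costs $q+1$ forests, and $\hat F^{[0]}$ is uncorrected. We call this the \emph{in-bag} version. The \emph{out-of-bag} version uses $Z_i=\hat F_r^{\oob}(X_i)+e_i^*$ in step 1.

\section{Fully Grown Trees}

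For $0<\tau<1$ and $0\le u\le1$ define $\pi(u)=\tau$ if $M=1$, and otherwise
\begin{equation}\label{eq:pi}
\pi(u)=1-\Big[1+u^{M-1}\big((1-\tau)^{1-M}-1\big)\Big]^{-M/(M-1)} .
\end{equation}

\begin{thm}\label{thm:full}
Let $X$ be uniform on $\{-1,1\}^d$ and
\[
Y=\frac1{\sqrt d}\sum_{j=1}^d b(j/d)X_j+\epsilon ,
\]
where $b:[0,1]\to[0,\infty)$ is continuous and strictly increasing, and $\epsilon$ is independent of $X$ with a fixed symmetric sub-Gaussian law. Let $k=1$, fix $M$, and suppose $(\log_2n)/d\to\tau\in(0,1)$. Put $\theta=\lambda$ for the in-bag version and $\theta=1$ for the out-of-bag version. Then for every fixed $q\ge0$,
\[
E\|\hat F^{[q]}-F\|^2\longrightarrow R_q=\int_0^1b(u)^2\Big(1-\pi(u)\sum_{l=0}^q\big[\theta(1-\pi(u))\big]^l\Big)^2du .
\]
\end{thm}

The order and signs of the coefficients are immaterial, by symmetry of the algorithm. The limit does not involve the noise, although each tree interpolates its resample. Symmetry of the noise is used to rule out a selection bias from the last few splits; deep forests can have asymptotic bias in other models \cite{Deep}.

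The forest multiplies the coefficient of rank $u$ by $\pi(u)$, the probability that a path uses that feature. One correction changes the relative error from $1-\pi$ to $(1-\pi)(1-\theta\pi)$, which is a strict improvement. The factor $\theta$ appears because a fraction $1-\lambda$ of the trees return $Y_i$ itself at $X_i$. That part of the fitted value has no bias for the bootstrap to reproduce. As $q\to\infty$ the relative error decreases to
\[
\frac{(1-\theta)(1-\pi)}{1-\theta(1-\pi)}\ \ge\ (1-\theta)(1-\pi).
\]
Hence the in-bag version has $R_q\ge(1-\lambda)^2R_0$ for all $q$, and $(1-e^{-1})^2>0.399$. The out-of-bag version has the same cost and satisfies
\[
R_q=\int_0^1b(u)^2(1-\pi(u))^{2q+2}\,du\ \downarrow\ 0 .
\]

\section{Continuous Features and Nonlinear Signals}

We now take $X$ uniform on $[0,1]^d$ and
\[
F=g(U),\qquad U(x)=\frac1{\sqrt d}\sum_{j=1}^df_j(x_j).
\]
For a bounded function $f$ and an interval $I=[a,a']$, the \emph{contrast} of a cut $s\in I$ is
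\[
\Gamma(f;I,s)=\frac{\int_a^s(f-\bar f_I)}{\sqrt{(s-a)(a'-s)}},
\]
where $\bar f_I$ is the mean over $I$. Its square is the CART criterion. Repeatedly cutting at the maximizer $s_I$ of $|\Gamma|$ gives the one-dimensional CART tree of $f$, with nodes $I$ and contrasts $c_I=\Gamma(f;I,s_I)$. Let $\psi_I$ vanish off $I$, be constant on each child and positive on the left one, and have mean zero and variance one on $I$. We assume the following.
\begin{enumerate}
\item[(A1)] The $f_j$ are independent copies of a random continuous function $f$ with $|f|\le1$ and $\int f=0$. It is constant on no interval, and the maximizer $s_I$ is unique at every node. If $M\ge2$, then $f=b\phi$, where the amplitude $b$ is positive, atomless and independent of the function $\phi$.
\item[(A2)] The link $g$ is fixed, has $g'>0$, and has bounded derivatives of orders one to three. Given the $f_j$, the observations are i.i.d.\ and $Y-F(X)$ is uniformly sub-Gaussian.
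\item[(A3)] We have $k\ge(\log n)^8$, $\log n=O(d)$ and $d^{-1}\log(n/k)\to\alpha\in(0,\infty)$.
\end{enumerate}
The amplitude in (A1) excludes ties between features. These assumptions give $f=\sum_Ic_I\psi_I$, and we put $\sigma^2=E\sum_I|I|c_I^2$. In this section we use the in-bag version. For responses in $\{0,1\}$ one may instead draw $Z_i$ from a Bernoulli distribution with mean $\hat F_r(X_i)$, as in \cite{HM}.

The limit is described by a Markov chain. Fix multipliers $v_I=v_I(f)$, and draw $f$ and an independent uniform point $\xi\in[0,1]$. Start at $I(0)=[0,1]$, and move from $I$ to its child containing $\xi$ at rate
\begin{equation}\label{eq:rate}
M\,H_t\big(|v_Ic_I|\big)^{M-1},\qquad H_t(y)=P\big(|v_{I(t)}c_{I(t)}|<y\big).
\end{equation}
Define $\tau$ by $E[-\log|I(\tau)|]=\alpha$. Let $w_I[v]$ be the probability that the chain has passed beyond $I$ by time $\tau$, given $f$ and $\xi\in I$. Set
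\[
v^{(0)}_I=1,\qquad v^{(r+1)}_I=v^{(r)}_I\,w_I[v^{(r)}],\qquad f^{(r)}=\sum_Iv_I^{(r)}c_I\psi_I,\qquad\sigma_r^2=E\|f^{(r)}\|^2 .
\]
Lemma \ref{lem:chain} shows that this is well defined, with $0<w_I<1$. With $N$ standard normal, put $g_s(z)=Eg(z+\sqrt sN)$ and
\[
F_r(x)=g_{\sigma^2-\sigma_r^2}\Big(\frac1{\sqrt d}\sum_jf_j^{(r)}(x_j)\Big).
\]

To express the risk, expand $g(\sigma N)$ in orthonormal Hermite polynomials with coefficients $a_p$, and let $V=\sum_{p\ge1}a_p^2$. Draw an order $p\ge1$ with probability $a_p^2/V$. Then draw $p$ independent pairs $(f,I)$, weighting the law of $f$ and the choice of node by $|I|c_I^2/\sigma^2$. Let $\Lambda_r$ be the product of $v_I^{(r)}(f)$ over these pairs.

\begin{thm}\label{thm:cont}
Assume (A1)--(A3) and fix $M$. For all fixed $r\ge1$ and $q\ge0$, in probability, $\|\hat F_r-F_r\|\to0$ and
\[
\|\hat F^{[q]}-F\|^2\longrightarrow R_q=V\,E\Big(\sum_{r=0}^{q+1}(-1)^r\binom{q+1}r\Lambda_r\Big)^2 .
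\]
\end{thm}

Each forest thus shrinks the coefficients of the signal and smooths its link. The limit $F_r$ does not depend on the sample, so the limiting risk consists entirely of bias. The behavior is different for large $M$, including the common default $M=\lfloor d/3\rfloor$.

\begin{thm}\label{thm:large}
Assume (A1)--(A3) and let $M\to\infty$ with $M\le d$. Then $\|\hat F^{[q]}-\hat F_1\|\to0$ in probability for every fixed $q$.
\end{thm}

Here all the trees converge to the same step function. The second forest fits that function without error, and so the bootstrap reports no bias. The bias is nevertheless present, and no choice of splits can remove it.

\begin{prop}\label{prop:barrier}
Assume (A1)--(A3). Grow trees on resamples of the data, with leaves of at least $k$ points and leaf means as predictions, choosing axis-parallel splits by any rule, even one that knows $F$. There is a constant $c>0$, not depending on the rule, such that their average has risk at least $c$ with probability tending to one. If $g(z)=z$, $f(x)=x-\frac12$ and $\tau=\alpha/\log2\le1$, the risk is at least $(1-3\tau/4)^2\,V-o_P(1)$.
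\end{prop}

The corrected forest is not an average of such trees, and it escapes this bound.

\begin{cor}\label{cor:improve}
In the setting of Theorem \ref{thm:cont}:
\begin{enumerate}
\item[(a)] For all sufficiently small $s>0$, the estimate $\hat F_1+s(\hat F_1-\hat F_2)$ has strictly smaller limiting risk than $\hat F_1$.
\item[(b)] Suppose that $M=1$, or that $M$ is arbitrary and $f(x)=b(x-\frac12)$ with $b\in[\frac12,1]$. Then $R_q=V\,E(1-\Lambda_1)^{2q+2}$, which decreases strictly to zero. In particular $\hat F^{[q_n]}$ is consistent for some sequence $q_n\to\infty$.
\end{enumerate}
\end{cor}

\section{Numerical Values}

Table \ref{tab} evaluates the limits for $M=1$. In the continuous linear model the chain is a Poisson process, $\tau=\alpha/\log2$, and
\[
R_q/V=\sum_{\ell\ge0}\tfrac34\,4^{-\ell}\,P(\mathrm{Poisson}(\tau)\le\ell)^{2q+2}.
\]

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|cccc||c|cccc|}\hline
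\multicolumn{5}{|c||}{Binary features, fully grown}&\multicolumn{5}{c|}{Continuous features, linear signal}\\
$\tau$&$R_0$&$R_1$&$R_\infty$&$R_1$, out-of-bag&$\tau$&Bound&$R_0$&$R_1$&$R_2$\\\hline
0.25&0.563&0.464&0.429&0.316&0.1&0.855&0.862&0.749&0.656\\
0.50&0.250&0.166&0.150&0.063&0.5&0.390&0.492&0.290&0.202\\
0.75&0.063&0.033&0.030&0.004&1.0&0.062&0.258&0.117&0.074\\\hline
\end{tabular}
\end{center}
\caption{Limiting risks relative to the variance of the signal, for $M=1$ and bootstrap resampling. Corrections are in-bag unless stated. Bound is the lower bound of Proposition \ref{prop:barrier} for all averages of trees. The entries are evaluations of formulas, not simulations.}\label{tab}
\end{table}

In the continuous model with $\tau=0.5$, one correction already beats every average of trees. The gains shrink as the dimension grows relative to $\log n$. For fully grown trees they are also larger with small subsamples, since $\lambda$ is then close to one. Both patterns agree in direction with the experiments of \cite{HM}, although those experiments do not satisfy our assumptions.

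\section{Conclusion}

In the models studied here, the residual bootstrap corrects the shrinkage that comes from averaging trees which split on different features. It does not detect an approximation error that all the trees share, and it is weakened when the fitted values contain their own responses. This suggests pairing it with a small \texttt{mtry} and with out-of-bag fitted values.

Several questions remain. We assume independent features and give no rates of convergence or central limit theorem. Fully grown trees are treated only for binary features, linear signals, symmetric noise and fixed $M$. For continuous features and $M\ge2$, we have not shown that the full step $s=1$ helps for every signal.

\appendix

\section{Proof of Theorem \ref{thm:full}}

Throughout the appendices, $C$ and $c$ are positive constants that may change from line to line. Let $L_0,L_1,\dots$ be independent random orderings of the features. We let every node at depth $t$ take the first $M$ nonconstant features of $L_t$, and break ties by this order. This does not change the law of the prediction at any one point. It therefore changes neither the mean of a tree over its randomization nor its moments.

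\subsection{Trees grown on noise}

Fix an odd, bounded, Lipschitz function $\chi$. Given finitely many weights $W_i\ge1$ and responses $y_i$, consider the following descent. At a node with at least two points, draw $M$ independent uniform nonconstant sign vectors. Split by the one with the largest weighted least squares gain, and move to a child chosen by a fair coin. Let $\Psi$ be the expectation of $\chi(y_i)$ at the final point, given the weights and responses. Put $\Psi=0$ if there are no points.

\begin{lem}\label{lem:noise}
Let the pairs $(W_i,y_i)$ form a Poisson sample of mean size $\mu\to\infty$, with $W_i$ independent of $y_i$ and $y_i$ symmetric. Their laws may vary with $\mu$, provided that $Ey_i^2\ge c$ and $EW_i^4+Ey_i^4\le C$. Then $\Psi\to0$ in probability.
\end{lem}

\begin{proof}
Assume $|\chi|\le1$ and fix a depth $L$. To each binary word $v$ with $|v|<L$ attach $M$ independent uniform sign vectors $s^{v,a}$ on the whole sample. A \emph{selection} $\omega$ picks one index $\omega_v$ for each word, and thereby defines nodes $A_v$. With probability tending to one, no $s^{v,a}$ is constant on $A_v$ under any selection, so these vectors generate the first $L$ levels.

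Fix a selection. With $\kappa^2=E(W_iy_i)^2$, put
\[
S_v=\frac{\sum_{i\in A_v}W_iy_i}{\kappa\sqrt{\mu2^{-|v|}}},\qquad
D_{v,a}=\frac{\sum_{i\in A_v}s_i^{v,a}W_iy_i}{\kappa\sqrt{\mu2^{-|v|}}},\qquad D_v=D_{v,\omega_v}.
\]
The children of $v$ satisfy $S_{v\pm}=(S_v\pm D_v)/\sqrt2$. Up to a factor common to all candidates, the gain of candidate $a$ at $v$ is $D_{v,a}^2+o_P(1)$.

For $|v|=L$ let $\Psi_v$ be the value of $\Psi$ on $A_v$. The pairs $(S_v,\Psi_v)$ are i.i.d., and their law is invariant under a joint change of sign. Pass to a subsequence along which this law converges. In the limit $S_v$ is standard normal and $E[\Psi_v\mid S_v]=\varphi(S_v)$, where $\varphi$ is odd and $|\varphi|\le1$. The variables $S_\emptyset$ and $D_v$, $|v|<L$, are an orthogonal transformation of the $S_v$, $|v|=L$, so they are independent standard normal in the limit. Given the data and the selected vectors, the $D_{v,a}$ with $a\ne\omega_v$ are asymptotically independent standard normal, by Lyapunov's theorem.

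Now sum over selections, restricting each to the event that CART chooses it. The limit law of $(S_v,\Psi_v)_{|v|=L}$ in the actual tree is the law just described, with the additional density
\[
\prod_{|v|<L}M\,H(|D_v|)^{M-1},
\]
where $H$ is the distribution function of $|N|$. Under this law, $S_\emptyset$ and the $D_v$ are still independent and symmetric, and the $D_v$ have a density that does not depend on $L$. Given all of them, the $\Psi_v$ are independent with means $\varphi(S_v)$.

Put $\ell=\lfloor L/2\rfloor$. If $u$ is the ancestor of $v$ at depth $\ell$, then $S_v=2^{-(L-\ell)/2}S_u+Q_v$. Here $Q_v$ is symmetric and contains an independent summand distributed as $D_\emptyset/\sqrt2$. Since $E\varphi(Q_v)=0$, the quantity $|E\varphi(z+Q_v)|$ is at most the $L^1$ distance between the density of that summand and its translate by $z$. This distance tends to zero with $z$, and $ES_u^2\le C$. Words with different ancestors at depth $\ell$ have independent $Q_v$, and only a fraction $2^{-\ell}$ of pairs share an ancestor. Hence, in the limit law,
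\[
E\Big(2^{-L}\sum_{|v|=L}\Psi_v\Big)^2\le\delta_L ,
\]
where $\delta_L\to0$ does not depend on $\varphi$. As $\Psi$ is the conditional expectation of this average given the data, up to $o_P(1)$, we get $\limsup E\Psi^2\le\delta_L$ for every $L$.
\end{proof}

\subsection{The mean of one tree}

Write $\langle\gamma,x\rangle=d^{-1/2}\sum_j\gamma(j/d)x_j$, and let $W_i$ be the number of times observation $i$ is resampled. The test point $x^*$ will be of one of two kinds. It is either an independent uniform point $X$, or a design point $X_\iota$, where $\iota$ is uniform on $\{1,\dots,n\}$ and we condition on $W_\iota=0$.

\begin{prop}\label{prop:tree}
Let $\gamma\ge0$ be continuous and strictly increasing. Let $(X_i,Z_i^\circ)$ be i.i.d.\ with $Z_i^\circ=\langle\gamma,X_i\rangle+\zeta_i$, where $\zeta_i$ is independent of $X_i$ and has a fixed symmetric law with finite moments of all orders. Suppose that the responses $Z_i$ satisfy
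\[
\frac1n\sum_iE(Z_i-Z_i^\circ)^2\to0,\qquad\frac1n\sum_iE|Z_i|^p=O(1)\quad\text{for every }p .
\]
Let the $\sigma$-field $\cG$ contain the design, and let $W$ and the orderings be independent of $(\cG,Z,Z^\circ)$. Then for both kinds of test point, the fully grown tree $T$ has $E|T(x^*)|^p=O(1)$ for every $p$. Moreover, the mean of $T(x^*)$ given $\cG$ and $X$, or given $\cG$ and $\iota$, differs from $\langle\pi\gamma,x^*\rangle$ by $o(1)$ in $L^2$.
\end{prop}

\begin{proof}
\emph{Step 1: the cost of selection.} Put $K_t=n2^{-t}$. For $1\le K\le\sqrt n$ let $t_*$ satisfy $K\le K_{t_*}<2K$. Note that $d-t_*\ge cd$.

For $t\le t_*$ we define a partition $\Pi_t$ into $2^t$ subcubes, each with $t$ fixed coordinates. A cell at depth $t$ is \emph{regular} if none of its first $M$ free coordinates in $L_t$ is constant on its in-bag points. A regular cell is split by CART among these coordinates, and an irregular cell is split on the first of them. A cell whose ancestors are all regular is a node of $T$. Given the orderings, $\Pi_t$ takes at most $M^{2^t}$ values. Let $A_t(x)$ be its cell containing $x$.

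Under $P_0$, let the marked points $(X_i,Z_i^\circ,W_i)$ form a Poisson sample of mean size $n$, with independent weights that are Poisson$(1)$ or Bernoulli$(m/n)$. The true law is $P_0$ conditioned on $n$ points of total weight $m$, an event of probability at least $c/n$. Suppose that $\varphi_A\ge0$ depends on the orderings and the marked points in $A$, and that $E_0e^{\varphi_A}\le C$ for all $A$ and all orderings. Disjoint cells are independent under $P_0$. Summing over the possible partitions therefore gives $E\exp(\sum_{A\in\Pi_t}\varphi_A)\le Cn(CM)^{2^t}$. By Jensen's inequality,
\begin{equation}\label{eq:select}
E\varphi_{A_t(X)}\le C(1+2^{-t}\log n).
\end{equation}
This holds however the splits depend on the responses. Taking $\varphi_A$ to be a multiple of an indicator gives, when $2^t\ge\log n$,
\begin{equation}\label{eq:transfer}
\sup_AP_0(\mathcal E_A)\le\delta\quad\Longrightarrow\quad P(\mathcal E_{A_t(X)})\le C/\log(1/\delta).
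\end{equation}

A cell at depth $t$ is irregular with $P_0$-probability at most $Ce^{-cK_t}$. By \eqref{eq:select}, $A_t(X)$ is irregular with probability at most $C/K_t+C(\log n)/n$. Thus $A_{t_*}(X)$ has an irregular ancestor with probability at most $C/K$.

We can also apply \eqref{eq:select} to $\varphi_A=(N_A-2K_{t_*})_+$, where $N_A$ counts the design points in $A$. For any random set $\mathcal S$ of cells of $\Pi_{t_*}$, this gives
\begin{equation}\label{eq:oob}
P(A_{t_*}(x^*)\in\mathcal S)\le C\,P(A_{t_*}(X)\in\mathcal S)+C/K .
\end{equation}

\emph{Step 2: moments.} The cell $A_{t_*}(X)$ contains a response of absolute value above $z$ with probability at most $C_pKz^{-p}$. If it contains none and its ancestors are regular, then $|T|\le z$ on it. By \eqref{eq:oob},
\[
P(|T(x^*)|>z)\le C/K+C_pKz^{-p}.
\]
Take $K=z^{p/4}$ if this is at most $\sqrt n$. Otherwise use $|T|\le\max_i|Z_i|$. In both cases the probability is at most $C_pz^{-p/4}$ for $z\ge1$, so all moments are bounded.

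\emph{Step 3: the upper part of the tree.} From now on $K$ is fixed as $n\to\infty$, so $t_*/d\to\tau$. Consider a depth with $2^t\ge\log n$ and $K_t\ge d^3$. This excludes only $O(\log d)$ depths.

The gain of a free coordinate $j$ is $\hat\Gamma_j(Z)^2$, where $\hat\Gamma_j(Z)$ is the weighted empirical inner product, in the cell, of $Z$ with the standardized $j$th column. By Chebyshev's inequality, three statements hold with $P_0$-probability tending to one, uniformly in the cell. The total weight is at least $cK_t$. The Gram matrix of the standardized free columns has norm at most $2$. Finally,
\[
\max_j|\sqrt d\,\hat\Gamma_j(Z^\circ)-\gamma(j/d)|=o(1).
\]
By \eqref{eq:transfer} they also hold for $A_t(X)$ with probability tending to one. On that event,
\[
\sum_j\hat\Gamma_j(Z-Z^\circ)^2\le\frac C{K_t}\sum_{i:X_i\in A_t(X)}W_i(Z_i-Z_i^\circ)^2 ,
\]
and the expectation of the right side tends to zero. Given the cell, the candidates are uniform among at least $cd$ free coordinates. So each has $\sqrt d\,\hat\Gamma_j(Z)=\gamma(j/d)+o_P(1)$, and their values $\gamma(j/d)$ are separated in probability. The candidate of largest index therefore wins with probability $1-o(1)$, uniformly in these $t$.

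Let $J_t$ be the set of fixed coordinates of $A_t(X)$. Define $J_t^\circ$ from the orderings alone: $J^\circ_0$ is empty, and at step $t$ we add the largest of the first $M$ indices of $L_t$ outside $J_t^\circ$. The two candidate sets differ with conditional probability at most $C|J_t\triangle J_t^\circ|/d$. Outside the excluded depths,
\[
E|J_{t+1}\triangle J^\circ_{t+1}|\le(1+C/d)E|J_t\triangle J_t^\circ|+o(1).
\]
Hence $J=J_{t_*}$ and $J^\circ=J^\circ_{t_*}$ satisfy $E|J\triangle J^\circ|=o(d)$.

Put $A=A_{t_*}(X)$ and $G^\circ(x)=d^{-1/2}\sum_{j\in J^\circ}\gamma(j/d)x_j$. Let $\mu_A$ be the mean of $\langle\gamma,\cdot\rangle$ on $A$. For $x\in A$,
\[
\mu_A-G^\circ(x)=d^{-1/2}\sum_{j\in J\setminus J^\circ}\gamma(j/d)x_j-d^{-1/2}\sum_{j\in J^\circ\setminus J}\gamma(j/d)x_j .
\]
The first sum is constant on $A$. Given the data and orderings, it is a martingale along the path of $X$, so its second moment is $o(1)$. The second sum has variance at most $C|J^\circ\setminus J|/d$ on $A$. It is therefore $o_P(1)$ at $X$. By \eqref{eq:transfer} it is also $o_P(1)$ at all design points of $A$, since under $P_0$ these are uniform on $A$ and $O_P(1)$ in number.

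We next compute $P(j\in J^\circ)$. The quantity $y_t=d^{-1}|\{j\le ud:j\notin J_t^\circ\}|$ falls by $1/d$ with conditional probability $(y_t/(1-t/d))^M+O(1/d)$. By Doob's and Gronwall's inequalities, it converges uniformly in probability, in time $s=t/d$, to the solution of
\[
y'=-\big(y/(1-s)\big)^M,\qquad y(0)=u .
\]
The index $\lceil ud\rceil$, while free, is selected with conditional probability $d^{-1}\big(My^{M-1}(1-s)^{-M}+o_P(1)\big)$, and this probability is at most $C/d$. So it remains free with limiting probability
\[
\exp\Big(-\int_0^\tau My^{M-1}(1-s)^{-M}ds\Big)=(y(\tau)/u)^M .
\]
For $M\ge2$ the solution is $y^{1-M}=u^{1-M}+(1-s)^{1-M}-1$, and for $M=1$ it is $y=u(1-s)$. In both cases the probability is $1-\pi(u)$. By dominated convergence, averaging $G^\circ(x^*)$ over the orderings gives $\langle\pi\gamma,x^*\rangle+o(1)$ in $L^2$.

\emph{Step 4: the lower part of the tree.} Let $E'$ denote expectation over $L_t$, $t\ge t_*$. For a subcube $A$ at depth $t_*$, let $\Psi_A$ be the value of $\Psi$ for its in-bag points, with $y_i=Z_i^\circ-\mu_A$. Under $P_0$ the number of points in $A$ and their weights are tight, and two further facts hold uniformly in $A$.

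First, by the law of large numbers, the sign patterns of the free coordinates are asymptotically equidistributed. This refers to the patterns on all the points of $A$ together with an independent uniform point of $A$. So at an out-of-bag or uniform point, the descent through the subtree has asymptotically the law used to define $\Psi$.

Second, the contribution of the free coordinates to $y_i$ is asymptotically normal with variance at least $c$. Every limit law of $y_i$ therefore has a density. The gains of two different bipartitions of a set differ by a nonzero quadratic form in $y$. Hence the smallest such difference in $A$ is bounded away from zero in probability.

It follows that for all $\varepsilon,\delta>0$ there is $\eta>0$ for which, when $n$ is large, the following statement has $P_0$-probability at least $1-\delta$. If $A$ has an in-bag point, then for all responses within $\eta$ of the $Z_i^\circ$, the subtree grown in $A$ satisfies
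\[
|E'\chi(T(x)-\mu_A)-\Psi_A|\le\varepsilon
\]
at every out-of-bag point $x$ of $A$, and on a fraction $1-\varepsilon$ of $A$. This statement concerns only the marked points in $A$, so \eqref{eq:transfer} applies. Its hypothesis on the responses is met, because the sum of $(Z_i-Z_i^\circ)^2$ over $A_{t_*}(X)$ has expectation $o(K)$.

The $y_i$ are exactly symmetric under $P_0$. By Lemma \ref{lem:noise} and \eqref{eq:transfer}, $\Psi_{A_{t_*}(X)}\to0$ in probability as $n\to\infty$ and then $K\to\infty$.

\emph{Step 5: conclusion.} Steps 1, 3 and 4, together with \eqref{eq:oob}, show that $E'\chi(T(x^*)-G^\circ(x^*))\to0$ in probability in this iterated limit. Take $\chi$ to be truncation at a large level. Both $T(x^*)$ and $G^\circ(x^*)$ have bounded moments of all orders, so the truncation can be removed, and $E'T(x^*)-G^\circ(x^*)\to0$ in $L^2$. Jensen's inequality and the last sentence of Step 3 finish the proof.
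\end{proof}

\subsection{Iterating the bootstrap}

Put $a=1-\theta+\theta\pi$ and $\gamma_r=a^rb$. Each $\gamma_r$ is continuous, nonnegative and strictly increasing. Let $\hat Y_i^{(r)}$ be the fitted value taken from $\hat F_r$ in step 1 of the algorithm, and put $\hat Y_i^{(0)}=Y_i$. Write $\approx$ for equality up to $o(1)$ in mean square, averaged over $i$ or over a test point. We show by induction that
\begin{equation}\label{eq:induct}
\hat F_r\approx\langle\pi\gamma_{r-1},\cdot\rangle,\qquad\hat Y_i^{(r)}\approx\langle\gamma_r,X_i\rangle+(1-\theta)^r\epsilon_i ,
\end{equation}
and that all averaged moments of the fitted values are bounded.

Let $\cG$ be generated by the data and the earlier forests. Given $\cG$, the trees of the current forest are i.i.d. When Proposition \ref{prop:tree} applies with $\gamma=\gamma_{r-1}$, it bounds the moments of a tree at new and out-of-bag points. At in-bag points, Jensen's inequality gives $\sum_iW_i|T(X_i)|^p\le\sum_iW_i|Z_i|^p$. The Monte Carlo errors therefore vanish, and the proposition gives
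\[
\hat F_r\approx\langle\pi\gamma_{r-1},\cdot\rangle,\qquad\hat F_r^{\oob}(X_i)\approx\langle\pi\gamma_{r-1},X_i\rangle .
\]

For $r=1$ it applies with $Z_i=Z_i^\circ=Y_i$. Consequently $\hat e_i\approx\langle(1-\pi)b,X_i\rangle+\epsilon_i$. The empirical law of the residuals then converges, in expected squared quadratic Wasserstein distance, to the convolution $\nu$ of a centered normal law with the law of $\epsilon$. The law $\nu$ is symmetric. Using the quantile transforms of common uniform variables, we can couple the $e_i^*$ with i.i.d.\ variables $e_i^\circ\sim\nu$, independent of $\cG$, so that $e_i^*\approx e_i^\circ$. Given \eqref{eq:induct} at stage $r-1$, the proposition now applies at stage $r\ge2$ with $\zeta_i=(1-\theta)^{r-1}\epsilon_i+e_i^\circ$.

This proves \eqref{eq:induct} for the out-of-bag version. For the in-bag version, note that $X_i$ is duplicated in the data with probability at most $n2^{-d}\to0$. If it is not, a tree with $W_i\ge1$ returns $Z_i$ at $X_i$. The mean residual tends to zero, so
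\[
\hat F_r(X_i)\approx(1-\lambda)\hat Y_i^{(r-1)}+\lambda\langle\pi\gamma_{r-1},X_i\rangle ,
\]
which is again \eqref{eq:induct}. Finally,
\[
\sum_{r=1}^{q+1}(-1)^{r-1}\binom{q+1}r\pi a^{r-1}=\pi\sum_{l=0}^q(1-a)^l,\qquad1-a=\theta(1-\pi),
\]
and $\|\langle\gamma,\cdot\rangle\|^2\to\int\gamma^2$ for continuous $\gamma$. \qed

\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}

\subsection{The limiting signals}

For bounded $f$, the contrast is continuous in the endpoints of a nondegenerate interval and the relative position of the cut, and it vanishes at the ends. Along the branch containing $\xi$, the sum of the $c_I^2$ has expectation at most one, so the contrasts tend to zero almost surely. The intervals must then shrink to a point, since a nondegenerate limit interval would have positive maximal contrast. Hence $f=\sum_Ic_I\psi_I$ in $L^2$, and every $c_I$ is nonzero.

\begin{lem}\label{lem:reproduce}
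Let $v_I\in[0,1]$ be nonincreasing along branches, with finitely many $v_I$ above any positive level. Then $f^v=\sum_Iv_Ic_I\psi_I$ is bounded by one. If $v_I>0$, its unique best cut in $I$ is $s_I$, with contrast $v_Ic_I$. If $v_I=0$, it is constant on $I$.
\end{lem}

\begin{proof}
We have $f^v=\int_0^1f_z\,dz$, where $f_z$ averages $f$ over the leaves of the finite tree $\{I:v_I\ge z\}$. If $z>v_I$, then $f_z$ is constant on $I=[a,a']$. Otherwise, $\int_a^s(f_z-\bar f_I)$ equals $\int_a^s(f-\bar f_I)$ at the cut points of that tree and is linear between them. At those points its absolute value is at most $|c_I|\sqrt{(s-a)(a'-s)}$, with interior equality only at $s_I$. This bound is strictly concave in $s$. So $|\Gamma(f_z;I,s)|<|c_I|$ for $s\ne s_I$, while $\Gamma(f_z;I,s_I)=c_I$. Integrate over $z$.
\end{proof}

\begin{lem}\label{lem:chain}
For each $r$, the chain \eqref{eq:rate} with $v=v^{(r)}$ and its time $\tau$ are uniquely defined, and $0<w_I<1$. The multipliers $v^{(r+1)}$ satisfy the hypotheses of Lemma \ref{lem:reproduce}. If $M\ge2$, the contrast $|v_I^{(r)}c_I|$ at each position of the tree has an atomless law.
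\end{lem}

\begin{proof}
The right side of the forward equation for the law of $(f,\xi,I(t))$ is Lipschitz in total variation, so the equation has a unique solution. The rates are at most $M$. Thus $w_I<1$, and $w_I\le P(\mathrm{Poisson}(M\tau)>\ell)$ at depth $\ell$. Also $w_I$ is nonincreasing along branches.

For $M\ge2$, the tree of $b\phi$ does not depend on $b$. If $v_I$ is nondecreasing in $b$ at every node, then so are the rates, and so is $w_I$ by the usual monotone coupling. By induction, $|v_I^{(r)}c_I|$ is strictly increasing in $b$, and hence atomless.

We next show that all rates are positive for $t>0$. This is clear for $M=1$. For $M\ge2$ let $y_0=\inf\{y:H_t(y)>0\text{ for all }t>0\}$, and suppose $y_0>0$. Almost every branch has a first node with $|v_Ic_I|<y_0$. Its ancestors have contrasts above $y_0$, and so have positive rates. That node is therefore occupied with positive probability at every positive time, which contradicts the definition of $y_0$. Hence $w_I>0$.

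The function $E[-\log|I(t)|]$ is the integral of the expected rate times the binary entropy of the current cut. It is thus continuous and strictly increasing. The mean rate in \eqref{eq:rate} is one, and the jumps are dominated by a Poisson process of rate $M$. By uniform integrability, the chain makes infinitely many jumps with positive probability. On that event $|I(t)|\to0$, so the function tends to infinity and $\tau$ is unique.
\end{proof}

\subsection{From sample splits to population splits}\label{sec:sample}

This subsection allows any $M\le d$. We argue by induction over the forests. Let $\cG$ be generated by the $f_j$, the data and the earlier forests. The responses of the current tree have regression function $R$. This is $F$ for the first forest, and $\hat F_r+\bar e$ afterwards, where $\bar e$ is the mean residual. In the Bernoulli version we set $\bar e=0$.

To lighten notation, write $F=g(U)$, $f_j$ and $\sigma^2$ for the limit of the previous forest, its components and their mean variance. The new link again satisfies (A2). The induction hypothesis is that $h=R-F$ satisfies $\|h\|\to0$ in probability. All responses and $|R|$ are bounded by a $\cG$-measurable $\rho\ge\sqrt d$ with $\rho=O_P(\sqrt d)$.

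\emph{A uniform law.} Let $\cT$ be the class of tree functions with values in $[-1,1]$ and at most $2m/k$ leaves. With $P^*$ the empirical measure of the resample, put
\[
\Delta=\sup_{\varphi\in\cT}\Big\{\big|P^*\varphi-\textstyle\int\varphi\big|+d^{-1/2}\big|P^*(Z\varphi)-\int R\varphi\big|\Big\}.
\]
On at most $n$ points, the sign-valued members of $\cT$ give at most $(Cnd)^{2m/k}$ labelings. The Rademacher complexity of $\cT$ on $m$ or $n$ points is therefore $O(\sqrt{d/k})$. By contraction, the same holds for products of two members. Each earlier forest lies in $\rho$ times the convex hull of $\cT$.

Split $P^*(Z\varphi)-\int R\varphi$ into the errors due to resampling, to the centered noise, and to the design. Symmetrization and contraction \cite[Chapter 11]{BLM} bound each in turn. For sampling without replacement we also use that expectations of convex functions of sums are at most those with replacement \cite[Theorem 4]{Hoeffding}. This gives
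\begin{equation}\label{eq:Delta}
E[\Delta\mid\cG]=O_P(\sqrt{d/k})=O_P(d^{-7/2}).
\end{equation}
Let $\mathsf P$ denote averaging over the leaves of the tree $T$. Choosing signs leaf by leaf gives $\|T-\mathsf PR\|_1\le C\rho\Delta$. Hence
\begin{equation}\label{eq:leaf}
\|T-\mathsf PF\|\le C\rho\sqrt\Delta+\|h\| .
\end{equation}

\emph{The mean residual.} The condition on $B$ implies that each observation is omitted by $(\lambda+o_P(1))B$ trees, uniformly in $i$. Apply the uniform law to the out-of-bag points of each tree of the first forest, for both $T$ and $|T|$. It shows that the average of the $\hat F_1^{\oob}(X_i)$ is $\int\hat F_1+o_P(1)$. By \eqref{eq:leaf} this is $\bar Y+o_P(1)$. Hence $\bar e\to0$ in probability.

\emph{Volumes.} Let $X$ be a test point and $A^{\rm leaf}$ its leaf. Let $A^\dagger$ be the first node on its path with fewer than $kd^3$ resampled points. It exists with probability tending to one, because then no multiplicity exceeds $k$. The corresponding partitions have at most $m/k$ cells. So cells of volume below $e^{-(\alpha+\varepsilon)d}$ have total volume $o(1)$. Cells of volume above $2kd^3/m$ have total volume at most $2\Delta$. Therefore
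\begin{equation}\label{eq:volume}
-d^{-1}\log|A^\dagger|\to\alpha,\qquad-d^{-1}\log|A^{\rm leaf}|\to\alpha\qquad\text{in probability.}
\end{equation}

Keep the tree down to the nodes $A^\dagger$. Below them, continue it indefinitely by maximizing $|\Gamma(f_j;\cdot,s)|$ over the candidates and cuts. In this extended tree, let $A_t=\prod_jA_{t,j}$ be the node of $X$ at depth $t$, let $\cM_t$ be the candidate set, and let $(j_t,s_t)$ be the split.

\emph{Contrasts.} Consider a node $A_t$ above $A^\dagger$. For a cut on coordinate $j$, compare the empirical and population masses of its two parts, and likewise the integrals of $Z/\rho$ and $R/\rho$. Let $\delta_{t,j}|A_t|$ be the largest discrepancy. Refining each node at depth $t$ by its worst cut shows that $\delta_{t,j}$ has mean at most $C\Delta$ over $X$.

A contrast has the form $Q/\sqrt{p(1-p)}$, where $p$ is the fraction on the left and $|Q|\le2\rho p(1-p)$. The errors in $p$ and $Q/\rho$ are $O(\delta_{t,j})$. Treating separately the cases $p(1-p)\le C\delta_{t,j}$ and $p(1-p)>C\delta_{t,j}$, we find that sample and population contrasts differ by at most $C\rho\sqrt{\delta_{t,j}}$. By \eqref{eq:Delta} this is $o_P(d^{-1/2})$, simultaneously in $j$. A cut leaving fewer than $k$ points in a child has sample contrast at most $2\rho d^{-3/2}$, which is also $o_P(d^{-1/2})$.

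For a box $A$ put $\kappa_A=E[g'(U)\mid A]$. Taylor's formula gives
\begin{equation}\label{eq:main}
E[F\mid A,x_j]-E[F\mid A]=\kappa_A\,d^{-1/2}\big(f_j(x_j)-E[f_j\mid A_j]\big)+O(1/d).
\end{equation}
For any partition, Markov's inequality within each cell gives
\begin{equation}\label{eq:kappa}
P(\kappa_{A(X)}\le\delta^2)\le P(g'(U)\le\delta)+\delta .
\end{equation}
Since $U$ is tight and $g'>0$, $\kappa_{A_t}$ is bounded away from zero in probability.

It remains to control $h$. Let $\varepsilon_{t,j}^2$ be $d$ times the variance of $E[h\mid A_t,x_j]$ on $A_t$. It bounds $d$ times every squared contrast of $h$ in that coordinate. Let $\tilde\varepsilon_t^2$ be $d$ times the squared contrast of $h$ at the chosen split. With $E_X$ denoting expectation over $X$, Bessel's inequality gives, for each $t$ and each $\ell\ge1$,
\begin{equation}\label{eq:bessel}
\max\Big\{E_X\sum_j\varepsilon_{t,j}^2,\ \ E_X\sum_t\tilde\varepsilon_t^2,\ \ E_X\sum_t\varepsilon_{t,j_t}^2\,1\{t\text{ is the $\ell$th split of }j_t\}\Big\}\le d\|h\|^2 .
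\end{equation}
The first bound uses orthogonality of different coordinates within a box, and the second orthogonality of the splits of a tree. In the third, two nested nodes counted by the sum split different coordinates. Their centered one-coordinate functions are again orthogonal.

Fix $K$, and let $\eta\to0$ sufficiently slowly. Call $j$ \emph{quiet} at step $t$ if $\varepsilon_{t,j}\le\eta^2$. At all but $o_P(d)$ of the first $Kd$ steps we have $\kappa_{A_t}\ge\eta$ and $\tilde\varepsilon_t\le\eta^2$, and the other errors above are at most $\eta^2/\sqrt d$. At these steps,
\begin{equation}\label{eq:near}
|\Gamma(f_{j_t};A_{t,j_t},s_t)|\ge\max_s|\Gamma(f_j;A_{t,j},s)|-C\eta\qquad\text{for every quiet }j\in\cM_t .
\end{equation}
From $A^\dagger$ on, this holds by construction.

\emph{Comparing partitions.} For boxes define the metric
\[
\dist(A,A')=\frac1d\sum_j\frac{|A_j\triangle A_j'|}{|A_j\cup A_j'|}.
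\]
For nested boxes it is at most $d^{-1}\big|\log|A|-\log|A'|\big|$. Put $V_A=\Var(U\mid A)=d^{-1}\sum_j\Var(f_j\mid A_j)$. Lindeberg's replacement argument gives
\begin{equation}\label{eq:lind}
E[F\mid A]=g_{V_A}(E[U\mid A])+O(d^{-1/2}).
\end{equation}
Let $\mathsf P$ and $\mathsf P'$ average over two box partitions, with cells $A$ and $A'$ at $X$. Let $\mathsf P''$ average over their common refinement. Then
\[
\|\mathsf P''U-\mathsf PU\|^2=E_X(V_A-V_{A\cap A'})\le CE_X\dist(A,A'),
\]
and likewise for $\mathsf P'$. Since $g_s(z)$ is Lipschitz in $(s,z)$, \eqref{eq:lind} yields
\begin{equation}\label{eq:join}
\|\mathsf PF-\mathsf P'F\|^2\le CE_X\dist(A,A')+C/d .
\end{equation}

\subsection{Coupling with an ideal tree}

Now fix $M$ and put $D=\lfloor\tau d\rfloor$. The \emph{ideal tree} has depth $D$, uses the same sets $\cM_t$, and always maximizes the population contrast of the $f_j$. By Lemma \ref{lem:reproduce}, the sides of its cells are nodes of the original one-dimensional CART trees. Let $A^\circ$ be its leaf at $X$ and $\mathsf P^\circ$ its averaging operator.

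The \emph{cluster} $\mathcal C_j$ of coordinate $j$ is found by starting from $\{j\}$ and reading the steps backwards. Whenever $\cM_t$ meets the current set, we record the step and add $\cM_t$ to the set. The side $A_j^\circ$ depends only on the recorded steps and on $(f_l,X_l)$ for $l\in\mathcal C_j$. A set of size $s$ gains at most $M$ elements per step, and does so with probability at most $Ms/d$. Each moment of its size is thus multiplied by at most $1+C/d$ per step. So all moments of the cluster size, and of the number of recorded steps, are bounded. Reading forwards gives the same bounds for the number of clusters that contain a given step or a given coordinate.

Explore the clusters of a fixed number of distinct coordinates together. While they are disjoint and have total size $s$, one step can be coupled with independent explorations except with probability $Cs^2/d^2$. Their states are therefore independent up to total variation $O(1/d)$. A given coordinate is a candidate with probability $M/d$, and is then split if it beats $M-1$ others. Hence the law of $(f_j,X_j,\text{current side})$ follows the Euler scheme for \eqref{eq:rate} with step $1/d$, up to an error $O(d^{-2})$ per step in total variation. By Gronwall's inequality, $(f_j,X_j,A_j^\circ)$ converges in total variation to $(f,\xi,I(\tau))$.

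Since $\cM_t$ is independent of $A_t$, the first bound in \eqref{eq:bessel} shows that all candidates are quiet at all but $o_P(d)$ steps. Call a step \emph{bad} if a candidate is not quiet or \eqref{eq:near} fails. By Cauchy--Schwarz and the forward moment bound, only $o_P(d)$ clusters record a bad step.

Outside an event of arbitrarily small probability, a cluster has one of finitely many shapes. Given the shape, its pairs $(f_l,X_l)$ are i.i.d.\ with a fixed law. Almost surely the ideal comparisons are strict, the best cuts are unique, and no $X_l$ lies on a cut. By continuity of the contrast and induction over the recorded steps, any execution satisfying \eqref{eq:near} gives sides converging to the ideal ones as $\eta\to0$. Thus $\dist(A_D,A^\circ)\to0$ in probability.

In either tree, a line parallel to axis $j$ is cut into at most $2^{N_j}$ intervals at depth $D$, where $N_j=|\{t<D:j\in\cM_t\}|$. So $P(|A_{D,j}|\le e^{-u})\le e^{M\tau-u}$, and similarly for $A_j^\circ$. The logarithms of the side lengths are therefore uniformly integrable. Pairwise asymptotic independence now gives
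\[
-d^{-1}\log|A_D|\to E[-\log|I(\tau)|]=\alpha\qquad\text{in probability.}
\]
The boxes $A_D$ and $A^\dagger$ are nested, as are $A^\dagger$ and $A^{\rm leaf}$. By \eqref{eq:volume}, $\dist(A^{\rm leaf},A^\circ)\to0$ in probability. From \eqref{eq:leaf} and \eqref{eq:join} we conclude that
\begin{equation}\label{eq:ideal}
E[\|T-\mathsf P^\circ F\|^2\mid\cG]\to0\qquad\text{in probability.}
\end{equation}

\subsection{The average of the ideal trees}

Take two ideal trees with independent candidate sets. Let $u_j(X)$ and $u_j'(X)$ be the means of $f_j$ over the $j$th sides of their leaves. Let $\tilde f_j$ be obtained by multiplying the coefficients of $f_j$ by $w_I$, and put $\tilde\sigma^2=E\|\tilde f_j\|^2$. The two clusters of $j$ share only $j$, except with probability $O(1/d)$. So in the limit, given $(f_j,X_j)$, the variables $u_j$ and $u_j'$ are i.i.d.\ with mean $\tilde f_j(X_j)$. Let $s^2=\lim Eu_j^2$.

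Condition on the $f_j$ and on both sequences of candidate sets. The vector $\beta_j=(u_j,u_j',\tilde f_j(X_j))$ is bounded and depends only on the $X_l$ with $l\in\mathcal C_j\cup\mathcal C_j'$. It has mean zero given all coordinates other than $X_j$, because the $j$th sides of the leaves partition each line parallel to axis $j$. Consequently $\beta_j$ and $\beta_l$, $j\ne l$, are uncorrelated, except possibly for the pairs $(u_j,u_l')$ and $(u_j',u_l)$. For two coordinates in the same tree this follows by conditioning on the leaf. The pair $(u_j,u_l')$ is uncorrelated unless both $l\in\mathcal C_j$ and $j\in\mathcal C_l'$, which has probability $O(d^{-2})$.

The clusters of two distinct coordinates are asymptotically independent, so the diagonal terms obey a law of large numbers. The conditional covariance matrix of $d^{-1/2}\sum_j\beta_j$ thus converges in probability to
\[
\begin{pmatrix}s^2&\tilde\sigma^2&\tilde\sigma^2\\\tilde\sigma^2&s^2&\tilde\sigma^2\\\tilde\sigma^2&\tilde\sigma^2&\tilde\sigma^2\end{pmatrix}.
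\]
By the moment bounds on clusters, the $\beta_j$ have a dependency graph of maximal degree $o_P(d^\varepsilon)$ for every $\varepsilon>0$. For $d$ uniformly bounded variables with a dependency graph of maximal degree $\delta$, the $p$th cumulant of the sum is at most $C_pd(\delta+1)^{p-1}$ in absolute value \cite{Janson}. So the normalized sum is asymptotically normal. Its limit can be written as
\[
\big(G+\sqrt{s^2-\tilde\sigma^2}\,N_1,\ G+\sqrt{s^2-\tilde\sigma^2}\,N_2,\ G\big),
\]
with $G\sim N(0,\tilde\sigma^2)$ and independent standard normal $N_1,N_2$. Also $V_{A^\circ}\to\sigma^2-s^2$ in probability.

By \eqref{eq:lind}, the two predictions are in the limit conditionally independent given $G$, with common mean $g_{\sigma^2-\tilde\sigma^2}(G)$. Put $\tilde F=g_{\sigma^2-\tilde\sigma^2}(d^{-1/2}\sum_j\tilde f_j)$. All these variables have bounded fourth moments, so
\[
E\big\|E[\mathsf P^\circ F\mid\cG]-\tilde F\big\|^2=E\big[(\mathsf P^\circ F-\tilde F)(X)\,(\mathsf P^{\circ\prime}F-\tilde F)(X)\big]\to0 .
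\]
The Monte Carlo error of the forest has conditional mean square at most $E[\|T\|^2\mid\cG]/B=o_P(1)$. With \eqref{eq:ideal}, the forest therefore converges to $\tilde F$. Gaussian smoothings compose by adding variances, so $\tilde F$ is the next function $F_r$. Since $\bar e\to0$, the induction continues.

Return now to the original notation. Given the $f_j$, the indices $d^{-1/2}\sum_jf_j^{(r)}(X_j)$, $0\le r\le q+1$, are jointly asymptotically normal. Their covariances converge to $\Sigma_{rr'}=E\sum_I|I|c_I^2v_I^{(r)}v_I^{(r')}$. Representing each Gaussian smoothing by an independent normal variable, Mehler's formula gives
\[
\int F_rF_{r'}\to\sum_{p\ge0}a_p^2(\Sigma_{rr'}/\sigma^2)^p=a_0^2+V\,E\Lambda_r\Lambda_{r'}\qquad\text{in probability.}
\]
Expanding the squared norm of $\sum_{r=0}^{q+1}(-1)^r\binom{q+1}rF_r$ gives $R_q$. \qed

\section{Proof of Theorem \ref{thm:large}}

For $y>0$, follow the branch of $f$ containing $\xi$ to the first node $Q_y$ with $|c_I|\le y$, and let $n(y)$ be its depth. Then $En(y)\le y^{-2}$ and $E[-\log|Q_y|]\le(\log2)En(y)$. The nodes passed on the way form a finite tree, by uniform continuity of $f$. The contrasts are atomless, so $E[-\log|Q_y|]$ is continuous in $y$. It vanishes for large $y$ and tends to infinity as $y\to0$. Choose $y_*$ at which it equals $\alpha$.

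Let $Q_{y,j}$ and $n_j(y)$ refer to $(f_j,X_j)$. The boxes $A^\circ=\prod_jQ_{y_*,j}$ form a product partition, with averaging operator $\mathsf P^\circ$. Let $f^*$ average $f$ over the intervals $Q_{y_*}$. By \eqref{eq:lind} and the law of large numbers, $\mathsf P^\circ F$ is within $o_P(1)$ of
\[
F^*=g_{\sigma^2-E\|f^*\|^2}\Big(d^{-1/2}\sum_jf_j^*\Big),
\]
and $\mathsf P^\circ F^*=F^*$. We show that every $\hat F_r$ converges to $F^*$. By Section \ref{sec:sample} and induction, it suffices to prove $\dist(A^\dagger,A^\circ)\to0$ in probability when the components of the signal are either the $f_j$ or the $f_j^*$. By Lemma \ref{lem:reproduce}, both have the same unique cuts and contrasts above $Q_{y_*,j}$, and maximal contrast at most $y_*$ on $Q_{y_*,j}$.

Put $K=En(y_*)+1$ and consider the first $Kd$ steps of the extended tree. By the third bound in \eqref{eq:bessel}, for each fixed $\ell$, all but $o_P(d)$ coordinates are quiet at each of their first $\ell$ splits. Apply \eqref{eq:near} with $j=j_t$, and use uniqueness, continuity and the tightness of $n_j(y_*)$. It follows that all but $o_P(d)$ coordinates are \emph{faithful}, in the following sense. After each of its first $n_j(y_*)$ splits, the side of coordinate $j$ is within $o(1)$ of the corresponding CART node, both in relative length of the symmetric difference and in maximal contrast.

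Fix $\delta>0$ and $y_*<y_1<y_2<y$. Call $j$ \emph{pending} while it has been split fewer than $n_j(y)$ times. Let $t_1$ be the first depth with fewer than $\delta d$ pending coordinates, capped at $\lfloor Kd\rfloor$. By faithfulness and the first bound in \eqref{eq:bessel}, at all but $o_P(d)$ steps before $t_1$ there are at least $\delta d/2$ quiet coordinates with maximal contrast above $y_2$. Given the past, $\cM_t$ misses all of them with probability at most $(1-\delta/2)^M\to0$. By \eqref{eq:near}, all but $o_P(d)$ steps before $t_1$ therefore make a split with contrast above $y_1$. A faithful coordinate cannot make its $(n_j(y_*)+1)$th split at such a step. So, outside a set $\mathcal B$ of $o_P(d)$ coordinates, each $j$ is faithful and is split at most $n_j(y_*)$ times before $t_1$.

We must check that $\mathcal B$ does not absorb many splits or much volume. Let $N_j$ count the splits of $j$ with contrast above $y_1$. The mean of the $j$th component over the current side is a martingale in $X$, bounded by one. Its predictable quadratic variation is at least $y_1^2N_j$. The remaining quadratic variation always has conditional mean at most one, so the total has second moment at most two. Thus $EN_j^2\le2y_1^{-4}$. By Cauchy--Schwarz, $\mathcal B$ accounts for $o_P(d)$ steps before $t_1$. Hence $t_1\le\sum_jn_j(y_*)+o_P(d)$, and the cap is not reached, with probability tending to one. Each increment $\log(|A_t|/|A_{t+1}|)$ has bounded second moment. By Cauchy--Schwarz again, these $o_P(d)$ steps contribute $o_P(d)$ to $-\log|A_{t_1}|$.

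It follows that $-d^{-1}\log|A_{t_1}|\le\alpha+o_P(1)$. Moreover, the sides of $A_{t_1}$ are within $o(1)$ of those of $A^\circ$, except for a fraction
\[
\delta+P\big(n(y)\ne n(y_*)\big)+o_P(1)
\]
of the coordinates. This fraction is arbitrarily small when $\delta$ is small and $y$ is close to $y_*$. Since $\log|Q_{y_*}|$ is integrable, both $\dist(A_{t_1},A^\circ)$ and $|\alpha+d^{-1}\log|A_{t_1}||$ are then arbitrarily small in probability. The boxes $A_{t_1}$ and $A^\dagger$ are nested, so \eqref{eq:volume} gives $\dist(A^\dagger,A^\circ)\to0$.

Thus $\|\hat F_r-F^*\|\to0$ for every $r$. The coefficients defining $\hat F^{[q]}$ sum to one, which proves the theorem. \qed

\section{Proofs of Proposition \ref{prop:barrier} and Corollary \ref{cor:improve}}

\begin{proof}[Proof of Proposition \ref{prop:barrier}]
The bound \eqref{eq:leaf} holds for every splitting rule. Also $\int(F-\int F)(F-\mathsf PF)=\|F-\mathsf PF\|^2$. So the average $\hat F$ of the trees satisfies
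\begin{equation}\label{eq:barrier}
\sqrt{\Var F}\,\|F-\hat F\|\ge\inf_{\mathsf P}\|F-\mathsf PF\|^2-o_P(1),
\end{equation}
where the infimum is over trees with at most $m/k$ leaves.

In any such tree, leaves of volume at least $e^{-(\alpha+1)d}$ cover a volume $1-o(1)$. Each of them has at least $d/2$ sides of length at least $e^{-2(\alpha+1)}$. By (A1) and compactness, the variance of $f$ over intervals that long has a positive minimum. With probability tending to one, this minimum exceeds a constant for at least $3d/4$ of the $f_j$. So $V_A\ge c$ on all these leaves. By \eqref{eq:main} and Bessel's inequality, $\Var(F\mid A)\ge\kappa_A^2V_A-O(d^{-1/2})$. Together with \eqref{eq:kappa}, this bounds the right side of \eqref{eq:barrier} below by a positive constant.

In the linear case, a split of a node $A$ at relative position $p$ explains at most a fraction $3p(1-p)|A|/d$ of $\Var F$. Now $4p(1-p)$ is at most the binary entropy of $p$ in bits. These entropies, weighted by $|A|$, sum to the entropy of the partition, which is at most $\log_2(m/k)=(\tau+o(1))d$. Hence $\|F-\mathsf PF\|^2\ge(1-3\tau/4-o(1))V$. Substitute this in \eqref{eq:barrier}.
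\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:improve}]
By Lemma \ref{lem:chain}, $0<\Lambda_2<\Lambda_1<1$. The limiting risk in (a) is $V\,E(1-\Lambda_1-s(\Lambda_1-\Lambda_2))^2$, whose derivative at $s=0$ is negative.

For (b) it suffices to show that $w[v^{(r)}]$ does not depend on $r$, since then $\Lambda_r=\Lambda_1^r$. For $M=1$ all rates equal one, and this is immediate. In the linear case, a node at depth $\ell$ has $|c_I|=b2^{-\ell}/4$. Write its weight in the first forest as $w_\ell(b)$, which is nondecreasing in $b$. For $b,b'\in[\frac12,1]$, the rate of amplitude $b$ at any depth $i$ is at least the rate of amplitude $b'$ at depth $i+1$. The monotone coupling therefore gives $w_\ell(b)\ge w_{\ell+1}(b')$. Thus multiplying the contrasts by any power of $w$ preserves their order. The rates in \eqref{eq:rate} depend only on that order, so the chain and $\tau$ are the same for every $r$.

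Dominated convergence gives $R_q\downarrow0$, and a diagonal argument gives the sequence $q_n$.
\end{proof}

\end{document}
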